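# Computing Committee and Multi-Round Voting Rules from Small Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study elections with $m$ candidates in which an algorithm sees only the distribution of voters' rankings on sets of at most $t$ candidates. Halpern, Hossain and Tucker-Foltz identified the single-winner positional scoring rules that are computable in this model, and asked about committee selection. We settle the question for all committee scoring rules, all committee sizes $k<m$ and all $t$. The computable rules form a space with an explicit basis. For every other rule, the best worst-case success probability is exactly $1/\binom mk$, or twice that for an explicit family with $m=2k$. For example, Borda-based Chamberlin–Courant needs queries of size exactly $k+1$. We then consider rules that shortlist in several rounds, each using a nonconstant monotone or separable scoring function, and show that they are computable exactly when every round is. Finally, we show that the single-winner impossibility already holds with $m2^{t-1}$ voters, and fails with fewer than $2^{t-1}$.

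## 1 Introduction

A deliberation platform may collect hundreds of proposals, while each visitor is willing to compare only a few. The platform can learn how the population ranks any small set of proposals, but it never sees a complete ballot. This limits the voting rules it can use.

Halpern, Hossain and Tucker-Foltz (2024), henceforth HHT, made the limit precise. In their model, an algorithm names at most $t$ of the $m$ candidates and receives the distribution of the voters' rankings of them. Their main theorem identifies a $t$-dimensional space $R_{m,t}$ of positional scoring vectors whose winners can be computed. For any other vector, no algorithm has worst-case success probability above $1/m$. By a separate construction, they prove the same impossibility for single transferable vote (STV) when $t<m$.

A platform, however, often wants several proposals that together represent its users. The value of such a committee need not be a sum over its members, so the single-winner theorem does not apply. HHT leave committee selection with rankings open. Decisions are also often made in stages, with a shortlist followed by a final vote. Which of these procedures can be run with small queries, and how well can an algorithm do on the others?

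### 1.1 Contributions

Our main result (Theorem 1) extends the HHT characterization to every committee scoring rule. A voter's view of a committee is a binary word that marks the positions of its members. We expand the scoring function in a basis of subsequence counts of this word, and call the length of the longest subsequence used the *order* of the function. The rule is computable with queries of size $t$ exactly when its order is at most $t$. Otherwise the optimal success probability is $1/\binom mk$, with one exception. If $m=2k$ and queries reveal the score difference between each committee and its complement, it is $2/\binom mk$. The case $k=1$ is the HHT theorem.

We then find the order of the standard rules (Proposition 1). Single nontransferable vote and Bloc require complete rankings. In contrast, Borda-based Chamberlin–Courant has order $k+1$, however many candidates there are.

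Theorem 2 treats multi-round rules whose rounds use nonconstant monotone or separable scoring functions. Such a rule is computable exactly when all of its rounds are. For single-winner rules with nonconstant positional rounds, the optimal success probability is otherwise exactly $1/M$, where $M$ candidates enter the first uncomputable round. This includes HHT's theorem on STV.

Last, we strengthen the single-winner theorem itself (Theorem 3). HHT's hard profiles give each ranking probability at most $2/m!$, so they need at least $m!/2$ voters. We reach the same conclusion with $m2^{t-1}$ voters, against a stronger kind of query. This number is optimal up to the factor $m$.

### 1.2 Related Work

The positive half of the single-winner characterization is due to Bentert and Skowron (2020). From HHT we take the model, the plan of perturbing the uniform profile, and the use of parity to hide a swap of two candidates. Their proof also uses orthogonality, through a dimension count on explicit profiles. We replace that step with a projection, in the algebraic style of Daugherty et al. (2009).

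Several recent papers study related questions. Ouaguenouni et al. (2026) classify measures of disagreement by the subset size needed to express them. Haghtalab et al. (2026) show that $k$-wise comparisons cannot deterministically verify proportionality for solid coalitions for committees of size $k$. Zimet et al. (2026) experiment with approximating $k$-Borda under a different type of query. We know of no earlier characterization of the computable committee scoring rules.

Committee scoring rules were introduced by Elkind et al. (2017) and classified by Faliszewski et al. (2018). Gong et al. (2024) study their multi-round compositions axiomatically. Our multi-round proof adapts the tournament construction of McGarvey (1953). It is related in spirit to Saari's (1989) study of positional outcomes on different subsets of candidates.

Expansions in subsequence counts appear in Pin and Silva (2014). Even-Zohar et al. (2020) study these counts, and linear relations among them, on words of fixed composition. For small electorates, Mao and Wu (2020) show that recovering an entire profile of $n$ rankings takes queries of size $2\lfloor\log_2 n\rfloor+2$ when $m$ is at least that large. The positive part of Theorem 3 uses the support bound for null designs of Frankl and Pach (1983), whose short proof we include.

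## 2 Preliminaries

### 2.1 Voter preferences

Write $[s]=\{1,\dots,s\}$, and let $C$ be a set of $m\ge2$ candidates. A *ranking* is a bijection $\sigma:[m]\to C$, with $\sigma(1)$ the favorite. A *profile* $\mu$ is a distribution over rankings. We write $\sigma|_S$ and $\mu|_S$ for restrictions to $S\subseteq C$, and $\pi\sigma$ for $\sigma$ relabeled by a permutation $\pi$ of $C$. If $\mu$ is invariant under all permutations of $S$, then its restriction to any subset of $S$ is uniform.

### 2.2 Voting rules

Fix $1\le k<m$. A *committee* is a $k$-subset of $C$. Let $X_{m,k}$ be the set of binary words of length $m$ with $k$ ones. The word $x(\sigma,W)\in X_{m,k}$ has a one in position $j$ exactly when $\sigma(j)\in W$. Any function $\gamma:X_{m,k}\to\mathbb R$ defines a *committee scoring rule*. Its winners are the committees $W$ that maximize $\mathbb E_{\sigma\sim\mu}[s_W(\sigma)]$, where
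$$s_W(\sigma)=\gamma(x(\sigma,W)).$$

We call $\gamma$ *monotone* if $\gamma(u10v)\ge\gamma(u01v)$ whenever these words lie in $X_{m,k}$. Monotonicity is usually part of the definition, but Theorem 1 does not need it. We call $\gamma$ *separable* if $\gamma(x)=\sum_j\alpha_jx_j$ for some $\alpha\in\mathbb R^m$. A separable rule selects the $k$ candidates with the highest positional scores under $\alpha$. For $k=1$, every $\gamma$ is separable.

A *multi-round rule* consists of sizes $m=m_1>\dots>m_{r+1}=k$ and functions $\gamma_i:X_{m_i,m_{i+1}}\to\mathbb R$. Starting from $S_1=C$, round $i$ chooses a $\gamma_i$-winner $S_{i+1}$ of the profile $\mu|_{S_i}$. A committee wins if it equals $S_{r+1}$ for some way of breaking ties. STV is the case in which each round drops one candidate by plurality score and $k=1$.

### 2.3 Query model

A *$t$-query*, for $t\ge1$, names a set $Q$ with $|Q|\le t$ and returns $\mu|_Q$. Algorithms may be randomized and adaptive, and may make any number of queries. For a rule $f$, let
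$$\operatorname{val}_t(f)=\sup_A\ \inf_\mu\ \Pr[A\text{ outputs an }f\text{-winner of }\mu],$$
where $A$ ranges over algorithms that make $t$-queries. We write $\operatorname{val}_t(\gamma)$ for the rule defined by $\gamma$.

Profiles are *$t$-indistinguishable* if they agree on all $t$-queries. An algorithm has the same output distribution on all such profiles. As in Lemma 3 of HHT, this gives the following.

**Fact 1.** If $N$ pairwise $t$-indistinguishable profiles have pairwise disjoint sets of $f$-winners, then $\operatorname{val}_t(f)\le1/N$.

Let $V_t$ be the space of functions on rankings spanned by the indicators $\mathbf 1[\sigma|_Q=\tau]$, where $|Q|\le t$ and $\tau$ is a ranking of $Q$. This space contains the constants and is closed under relabeling candidates. The expectation of any function in $V_t$ can be computed with $t$-queries.

## 3 A General Indistinguishable Construction

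Our first lemma applies to any neutral rule that maximizes an average score over outcomes of one type, such as candidates, committees or complete rankings.

Let $\Omega$ be a finite set of outcomes on which the permutations of $C$ act transitively. Suppose each outcome $o$ has a score function $s_o$ on rankings, with $s_{\pi o}(\pi\sigma)=s_o(\sigma)$. Let $f$ select the outcomes that maximize $\mathbb E_\mu[s_o]$. Define an equivalence relation on $\Omega$ by
$$o\sim o'\iff s_o-s_{o'}\in V_t.$$

**Lemma 1.** For each $o\in\Omega$ there is a profile $\nu^o$ such that

1. $\nu^o$ is $t$-indistinguishable from the uniform profile;
2. $\nu^o$ is invariant under every permutation that fixes $o$;
3. the $f$-winners of $\nu^o$ are exactly the outcomes equivalent to $o$.

Moreover, if $\sim$ has $N$ classes, then $\operatorname{val}_t(f)=1/N$.

*Proof.* Use the inner product $\langle g,h\rangle=\frac1{m!}\sum_\sigma g(\sigma)h(\sigma)$, and let $h_o$ be the orthogonal projection of $s_o$ onto $V_t^\perp$. Then $h_o=h_{o'}$ exactly when $o\sim o'$. Relabeling is an isometry that preserves $V_t$, so $h_{\pi o}(\pi\sigma)=h_o(\sigma)$. By transitivity, all $h_o$ have the same norm, and all $s_o$ have the same mean $c$ under the uniform profile.

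For small $\varepsilon>0$, set
$$\nu^o(\sigma)=\frac{1+\varepsilon h_o(\sigma)}{m!}.$$
Since $h_o$ is orthogonal to $V_t$, which contains the constants, this is a profile and satisfies property 1. Property 2 follows from $h_{\pi o}(\pi\sigma)=h_o(\sigma)$.

The score of $o'$ under $\nu^o$ is $c+\varepsilon\langle h_o,h_{o'}\rangle$. Because the norms are equal, $o$ leads $o'$ by
$$\varepsilon\big(\|h_o\|^2-\langle h_o,h_{o'}\rangle\big)=\frac\varepsilon2\,\|h_o-h_{o'}\|^2.$$
This proves property 3.

Taking one $o$ from each class and applying Fact 1 gives $\operatorname{val}_t(f)\le1/N$. Conversely, an algorithm can choose a class uniformly at random, compute all score differences within it, and return its best outcome. It succeeds whenever the class contains a winner. ∎

## 4 Computable and Uncomputable Rules

To apply Lemma 1 to committees, we must decide which score functions lie in $V_t$ and find the classes of $\sim$.

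### 4.1 Characterization of committee scoring rules

For binary words $x$ and $u$, let $\binom xu$ count the occurrences of $u$ as a subsequence of $x$, not necessarily contiguous. The empty word occurs once. Call a word a *core* if it is empty, or if it begins with 0 and ends with 1. Every word factors uniquely as $1^av0^b$ with $v$ a core. A core is *admissible* if it has at most $k$ ones and at most $m-k$ zeros.

**Lemma 2.** The functions $x\mapsto\binom xv$, for admissible cores $v$, form a basis of the real functions on $X_{m,k}$. For any word $u$, the expansion of $x\mapsto\binom xu$ in this basis uses only cores of length at most $|u|$.

*Proof.* The map $1^av0^b\mapsto v$ is a bijection from $X_{m,k}$ to the admissible cores. An occurrence of a core $v'$ cannot use a leading one or a trailing zero, so
$$\binom{1^av0^b}{v'}=\binom v{v'}.$$
This equals 1 if $v'=v$, and 0 if $v'\ne v$ and $|v'|\ge|v|$. When cores are sorted by length, the evaluation matrix is therefore triangular with unit diagonal. This proves the first claim.

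For the second, write $u=1^av0^b$ with $v$ a core. We use induction on $|u|$ and, for fixed length, on $a+b$. If $a+b=0$, then $u$ is a core, and it is either admissible or absent from every $x\in X_{m,k}$.

Suppose $a\ge1$. Let $u'$ be $u$ without its first letter, and let $\ell$ be the number of ones in $u'$. Count the pairs consisting of an occurrence of $u'$ in $x$ and a one of $x$ outside that occurrence. This gives
$$(k-\ell)\binom x{u'}=\sum_{u''}\binom x{u''},$$
with one term for each of the $|u|$ slots in which a one can be inserted into $u'$. The first $a$ slots give $u''=u$. Every other slot comes after a zero, so it gives a word with $a-1$ leading ones and at most $b$ trailing zeros. Hence $a\binom xu$ is a linear combination of counts covered by the induction hypothesis.

If $a=0$ and $b\ge1$, argue symmetrically by deleting the last letter and inserting a zero. ∎

Define the *order* $\operatorname{ord}(\gamma)$ as the length of the longest core with a nonzero coefficient in the expansion of $\gamma$. Constants have order 0, and all other functions have order between 2 and $m$. Let
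$$R_{m,k,t}=\{\gamma:\operatorname{ord}(\gamma)\le t\}.$$
Counting cores with $p$ ones and $q$ zeros gives
$$\dim R_{m,k,t}=1+\sum_{\substack{1\le p\le k,\ 1\le q\le m-k\\ p+q\le t}}\binom{p+q-2}{p-1}.$$
This equals $2^{t-1}$ when $k$ and $m-k$ are both at least $t-1$.

**Lemma 3.** For any committee $W$, we have $s_W\in V_t$ if and only if $\gamma\in R_{m,k,t}$.

*Proof.* The *pattern* of a list of distinct candidates is the binary word recording which of them belong to $W$. The count $\binom{x(\sigma,W)}u$ is the number of lists with pattern $u$ that appear in order in $\sigma$. It is a sum of indicators on $|u|$ candidates, so it lies in $V_t$ when $|u|\le t$. This proves the "if" direction.

Conversely, suppose $s_W$ is a linear combination of indicators $\mathbf 1[\sigma|_Q=\tau]$ with $|Q|\le t$. Average this identity over all relabelings that map $W$ to itself. The function $s_W$ is unchanged. These relabelings act transitively on the lists with a given pattern. Thus each indicator averages to a constant multiple of $\binom{x(\sigma,W)}u$, where $u$ is the pattern of $\tau$.

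Every word of $X_{m,k}$ equals $x(\sigma,W)$ for some $\sigma$. So $\gamma$ is a combination of counts of words of length at most $t$, and Lemma 2 gives $\operatorname{ord}(\gamma)\le t$. ∎

When $m=2k$, let $\bar\gamma(x)=\gamma(\bar x)$, where $\bar x$ exchanges zeros and ones. Call $\gamma$ *$t$-paired* if
$$m=2k\quad\text{and}\quad\operatorname{ord}(\gamma-\bar\gamma)\le t<\operatorname{ord}(\gamma).$$
A separable function is never $t$-paired, because $\gamma+\bar\gamma$ is then constant. In particular, pairing requires $m\ge4$.

**Theorem 1.** Let $1\le k<m$, $t\ge1$ and $\gamma:X_{m,k}\to\mathbb R$.

1. If $\gamma\in R_{m,k,t}$, then a deterministic algorithm finds all winning committees with $t$-queries.
2. If $\gamma\notin R_{m,k,t}$ and $\gamma$ is not $t$-paired, then $\operatorname{val}_t(\gamma)=1/\binom mk$.
3. If $\gamma$ is $t$-paired, then $\operatorname{val}_t(\gamma)=2/\binom mk$.

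The remaining ingredient is that $\sim$ has very few possible shapes.

**Lemma 4.** If $W\sim W'$ for two committees that are neither equal nor complementary, then $\gamma\in R_{m,k,t}$.

*Proof.* Choose $a\in W\setminus W'$. Since the committees are not complementary, some candidate $b$ belongs to both or to neither. The transposition of $a$ and $b$ fixes one of the two committees and changes one member of the other. The relation $\sim$ is preserved by relabeling, so this other committee is equivalent to its image.

Thus some two committees that differ in one member are equivalent. By relabeling, all such pairs are equivalent. Any two committees are joined by a chain of such pairs, so all committees are equivalent. Finally,
$$\binom mk s_W=\sum_{U}s_U+\sum_U(s_W-s_U),$$
where $U$ ranges over all committees. The first sum is the constant $\sum_x\gamma(x)$, and the second lies in $V_t$. So $s_W\in V_t$, and Lemma 3 applies. ∎

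*Proof of Theorem 1.* If $\gamma\in R_{m,k,t}$, every committee's score can be computed by Lemma 3.

Otherwise, Lemma 4 shows that distinct committees can be equivalent only if they are complementary, which requires $m=2k$. In that case
$$s_W(\sigma)-s_{C\setminus W}(\sigma)=(\gamma-\bar\gamma)(x(\sigma,W)).$$
By Lemma 3, this lies in $V_t$ exactly when $\operatorname{ord}(\gamma-\bar\gamma)\le t$. So the classes of $\sim$ are the complementary pairs if $\gamma$ is $t$-paired, and singletons otherwise. Lemma 1 gives both values. ∎

To recover the HHT theorem, take $k=1$ and $t\le m$. The nonempty admissible cores are the words $0^q1$, and a candidate in position $j$ has count $\binom{j-1}q$. Hence $R_{m,1,t}$ consists of the vectors $\alpha$ for which $\alpha_j$ is a polynomial in $j$ of degree less than $t$. HHT's space $R_{m,t}$ is spanned by the $t$ independent polynomials $\binom{j-1}{i-1}\binom{m-j}{t-i}$, $i\in[t]$, each of degree $t-1$. The two spaces are therefore equal.

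The third case does occur for monotone rules. Let $m=4$ and $k=2$, and give the words $1100,1010,1001,0110,0101,0011$ the scores $4,2,1,1,0,0$. Then
$$\gamma(x)=4-2\binom x{01}+\binom x{001}+\binom x{011},\qquad(\gamma-\bar\gamma)(x)=4-2\binom x{01}.$$
This function is 2-paired, so $\operatorname{val}_2(\gamma)=1/3$. A blind guess guarantees only $1/6$.

### 4.2 Query sizes of standard rules

The common committee scoring rules are *decomposable*. This means that $\gamma(x)=\sum_{i=1}^k\phi_i(p_i)$ for some functions $\phi_i:[m]\to\mathbb R$, where $p_1<\dots<p_k$ are the positions of the ones in $x$. For such a rule, define
$$g(i,j)=\phi_i(i+j-1)-\phi_i(i+j),\qquad(i,j)\in[k]\times[m-k].$$
There is a unique polynomial interpolating $g$ with degree less than $k$ in $i$ and less than $m-k$ in $j$. Let $\deg g$ be its total degree. Likewise, the degree of a finite sequence is that of its interpolating polynomial.

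**Proposition 1.** If $\gamma$ is decomposable and nonconstant, then $\operatorname{ord}(\gamma)=2+\deg g$.

*Proof.* Let $I(x)$ be the set of pairs $(i,j)$ such that the $j$th zero of $x$ precedes its $i$th one. Equivalently, $j\le p_i-i$. Telescoping gives
$$\gamma(x)=\sum_i\phi_i(i)-\sum_{(i,j)\in I(x)}g(i,j).$$
Expand
$$g(i,j)=\sum_{a=0}^{k-1}\ \sum_{b=0}^{m-k-1}c_{ab}\binom{k-i}a\binom{j-1}b.$$
Then $\deg g$ is the largest $a+b$ with $c_{ab}\ne0$. Classifying the occurrences of $0^{b+1}1^{a+1}$ by their last zero and first one gives
$$\sum_{(i,j)\in I(x)}\binom{k-i}a\binom{j-1}b=\binom x{0^{b+1}1^{a+1}}.$$
These words are distinct admissible cores. So, apart from a constant, the expansion of $\gamma$ has exactly the coefficients $-c_{ab}$, on cores of length $a+b+2$. ∎

We apply this to three families, assuming throughout that $\gamma$ is nonconstant. Write $\Delta$ for a forward difference.

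- **Separable rules.** Here $\phi_i(p)=\alpha_p$, and $\Delta_i^a\Delta_j^bg(1,1)=-\Delta^{a+b+1}\alpha(1)$. The sum $a+b$ takes every value from 0 to $m-2$. Newton's interpolation formula gives $\deg g=\deg\alpha-1$, so the order is $1+\deg\alpha$.
- **Weighted Borda rules.** Here $\phi_i(p)=\lambda_i(m-p)$, so $g(i,j)=\lambda_i$ and the order is $2+\deg\lambda$. The sequences $(1,0,\dots,0)$ and $(1,\frac12,\dots,\frac1k)$ both have degree $k-1$, since their $(k-1)$st differences are $\pm1$ and $\pm1/k$.
- **Weighted approval rules.** Here $\phi_i(p)=\lambda_i\mathbf 1[p\le h]$ with $\lambda_i\ge0$, so $g(i,j)=\lambda_i\mathbf 1[i+j=h+1]$. Up to sign, the highest mixed difference of $g$ is
$$\sum_{i,j}(-1)^{i+j}\binom{k-1}{i-1}\binom{m-k-1}{j-1}g(i,j).$$
Its nonzero terms all have the same sign, and there is at least one. Thus $\deg g=m-2$, and the order is $m$.

| Rule | $\phi_i(p)$ | Smallest sufficient query size |
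|---|---|---|
| $k$-Borda | $m-p$ | $2$ |
| Chamberlin–Courant | $(m-p)\,\mathbf 1[i=1]$ | $k+1$ |
| Harmonic Borda | $(m-p)/i$ | $k+1$ |
| Single nontransferable vote | $\mathbf 1[p=1]$ | $m$ |
| Bloc | $\mathbf 1[p\le k]$ | $m$ |
| Proportional approval of the top $h$, $1\le h<m$ | $\mathbf 1[p\le h]/i$ | $m$ |

### 4.3 Multi-round rules

An uncomputable round does not obviously make the final winner uncomputable, since different shortlists may lead to the same winner. We show that, for monotone or separable rounds, this never helps in the worst case.

**Theorem 2.** Let $t\ge1$, and let $f$ be a multi-round rule in which every $\gamma_j$ is nonconstant and either monotone or separable.

1. If $\operatorname{ord}(\gamma_j)\le t$ for all $j$, then a deterministic algorithm finds an $f$-winner with $t$-queries.
2. Otherwise, let $i$ be the first round with $\operatorname{ord}(\gamma_i)>t$. If $\gamma_i$ is not $t$-paired, then $\operatorname{val}_t(f)\le1/m_i$. If it is, then $\operatorname{val}_t(f)\le1/(m_i-1)\le1/3$. In both cases, $\operatorname{val}_t(f)\ge1/m_i$ when $k=1$.

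In particular, if $k=1$ and the first uncomputable round $i$ is separable, then $\operatorname{val}_t(f)=1/m_i$.

The proof uses a profile on which every round, on every surviving set, acts like Borda or like its reverse. For an antisymmetric function $w:C\times C\to\mathbb R$, write $B_S(a)=\sum_{b\in S}w(a,b)$.

**Lemma 5.** Under the assumptions of Theorem 2, there are constants $\beta_j$ and $\kappa_j\ne0$ with the following property. For every antisymmetric $w$, there are $\varepsilon>0$ and a profile $\mu_w$ such that, for every round $j$ and all $W\subset S\subseteq C$ with $|S|=m_j$ and $|W|=m_{j+1}$, the $\gamma_j$-score of $W$ under $\mu_w|_S$ is
$$\beta_j+\varepsilon\kappa_j\sum_{a\in W}B_S(a).$$

*Proof.* Fix $\theta\in(0,1)$. For distinct $a,b$, define a profile $\rho_{ab}$ as follows. Give $a$ and $b$ the label $\theta$, and give all other candidates independent uniform labels in $[0,1]$. Rank by increasing label, with $a$ immediately before $b$. Let $\mu_w$ be the uniform profile plus
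$$\varepsilon\sum_{\{a,b\}}w(a,b)(\rho_{ab}-\rho_{ba}).$$
Each summand is independent of the order of its pair and has total mass zero. So $\mu_w$ is a profile for small $\varepsilon$.

Let $\beta_j$ be the mean of $\gamma_j$, which is the contribution of the uniform profile. The difference $\rho_{ab}-\rho_{ba}$ contributes nothing to the score of $W$ unless one of $a,b$ lies in $W$ and the other in $S\setminus W$. If $a\in W$ and $b\in S\setminus W$, it contributes
$$\kappa_j=\mathbb E\big[\gamma_j(u10v)-\gamma_j(u01v)\big].$$
Here $uv$ is a uniformly random word of length $m_j-2$ with $m_{j+1}-1$ ones, and $|u|$ is an independent $\operatorname{Bin}(m_j-2,\theta)$ variable. The score formula follows because antisymmetry gives
$$\sum_{a\in W,\ b\in S\setminus W}w(a,b)=\sum_{a\in W}B_S(a).$$

It remains to make each $\kappa_j$ nonzero. If $\gamma_j$ is monotone, all differences in the expectation are nonnegative. Adjacent swaps connect all the words and $\gamma_j$ is nonconstant, so some difference is positive. Every pair $(u,v)$ has positive probability, and hence $\kappa_j>0$.

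If $\gamma_j$ is separable with vector $\alpha$, then
$$\kappa_j=\sum_{\ell=0}^{m_j-2}\binom{m_j-2}\ell\theta^\ell(1-\theta)^{m_j-2-\ell}(\alpha_{\ell+1}-\alpha_{\ell+2}).$$
This is a nonzero polynomial in $\theta$, because $\alpha$ is nonconstant and the Bernstein polynomials are linearly independent. Choose $\theta$ to avoid the finitely many roots of these polynomials. ∎

*Proof of Theorem 2.* By Theorem 1, a round of order at most $t$ can be run on any surviving set. This proves part 1. It also gives the lower bound for $k=1$: run the rounds before round $i$, then return a uniformly random survivor.

For the upper bounds, let $N=m_i-1$ if $\gamma_i$ is $t$-paired, and $N=m_i$ otherwise. In both cases $m_{i+1}<N$, since pairing implies $m_i=2m_{i+1}\ge4$. By Fact 1, it suffices to construct $N$ pairwise $t$-indistinguishable profiles with distinct unique winners. We use induction on $i$.

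**The case $i=1$.** Identify $N$ of the candidates with $\mathbb Z_N$, and set
$$w(a,a+d)=N-2d\qquad(1\le d\le N-1),$$
with $w(a,a)=0$. This is antisymmetric. In the paired case one candidate $z$ remains, and we set $w(a,z)=-w(z,a)=\operatorname{sign}(\kappa_1)$ for all $a\in\mathbb Z_N$.

For an arc $S=\{c+1,\dots,c+n\}$ with $n\le N$, and for $\ell\in[n]$,
$$B_S(c+\ell)=\sum_{d=1}^{n-\ell}(N-2d)-\sum_{d=1}^{\ell-1}(N-2d)=(N-n)(n+1-2\ell).\tag{1}$$
When $n<N$, this strictly decreases along the arc. By Lemma 5, if round $j\ge2$ starts from an arc under $\mu_w$, then it has a unique winner. This is the initial subarc of length $m_{j+1}$ if $\kappa_j>0$, and the final one if $\kappa_j<0$.

Let $A_c=\{c+1,\dots,c+m_2\}$. Starting from $A_c$, rounds $2,\dots,r$ therefore end with
$$W_c=\{c+e+1,\dots,c+e+k\},$$
where the offset $e$ does not depend on $c$. Since $1\le k<N$, these $N$ committees are distinct.

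Now take the profiles $\nu^{A_c}$ that Lemma 1 gives for $\gamma_1$, and define
$$\mu^c=(1-\delta)\nu^{A_c}+\delta\mu_w\qquad(c\in\mathbb Z_N),$$
with one small $\delta>0$. These profiles are pairwise $t$-indistinguishable.

We claim that $A_c$ is the unique winner of round 1 under $\mu^c$. In the unpaired case it is the unique winner under $\nu^{A_c}$, so the claim holds for small $\delta$. In the paired case it ties under $\nu^{A_c}$ only with its complement. Equation (1) with $n=N$ gives $B_C(a)=\operatorname{sign}(\kappa_1)$ for every $a\in\mathbb Z_N$, and the values of $B_C$ sum to zero over $C$. By Lemma 5, $A_c$ strictly beats its complement under $\mu_w$, so the claim holds in this case too.

The profile $\nu^{A_c}$ is invariant under permutations of $A_c$. It is thus uniform on every subset of $A_c$, and adds the same amount to all scores in any later round. The later rounds proceed exactly as under $\mu_w$, and $W_c$ is the unique $f$-winner of $\mu^c$.

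**The case $i>1$.** Fix a set $S$ of $m_2$ candidates. By induction, the rule consisting of rounds $2,\dots,r$ has $N$ pairwise $t$-indistinguishable profiles on $S$ with distinct unique winners. Extend them to profiles $\mu^1,\dots,\mu^N$ on $C$ by placing $C\setminus S$ at the bottom in a fixed order. They remain $t$-indistinguishable.

The function $\gamma_1$ is nonconstant, so its order exceeds 1. It is also not 1-paired. We have seen this for separable functions. If a monotone $\gamma_1$ were 1-paired, then $\gamma_1-\bar\gamma_1$ would be constant, and hence zero because complementation changes its sign. The maximum $\gamma_1(1^{m_2}0^{m_2})$ would then equal the minimum $\gamma_1(0^{m_2}1^{m_2})$, a contradiction.

By the proof of Theorem 1, the classes for $\gamma_1$ at query size 1 are singletons. Lemma 1 therefore gives a profile $\nu$ that is invariant under permutations of $S$ and has $S$ as its unique $\gamma_1$-winner. For small $\delta>0$, round 1 selects $S$ under each profile $(1-\delta)\nu+\delta\mu^c$. Since $\nu|_S$ is uniform, the later rounds proceed as under $\mu^c$. These are the required $N$ profiles. ∎

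The plurality and veto vectors have degree $m-1$. So for $t<m$, the value is exactly $1/m$ for STV, for plurality with runoff, and for repeatedly eliminating the candidate most often ranked last. Intermediate values also occur. A Borda shortlist of $\ell<m$ candidates followed by plurality has value exactly $1/\ell$ when $2\le t<\ell$.

The bound $1/m_i$ can be attained for committees as well. If round $i$ removes just one candidate and all later rounds have order at most $t$, an algorithm only has to guess that candidate.

## 5 Number of Voters

We return to single-winner positional rules and ask how large an electorate the impossibility requires. Our construction also withstands stronger queries. A *$t$-partition query* names a partition of $C$ into parts of size at most $t$. It returns the joint distribution of one voter's rankings of all the parts. An ordinary $t$-query is the case in which all other parts are singletons.

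**Theorem 3.** Let $1\le t<m$ and $\alpha\in\mathbb R^m$.

1. If $\alpha\notin R_{m,t}$, there are $m$ profiles, each with $m2^{t-1}$ equally weighted voters, that have distinct unique $\alpha$-winners and agree on all $t$-partition queries. Hence any algorithm using these queries succeeds with probability at most $1/m$ on one of them.
2. Among profiles with fewer than $2^{t-1}$ distinct rankings, the answers to ordinary $t$-queries determine every candidate's $\alpha$-score.

*Proof.* For part 1, $\alpha$ is not a polynomial of degree less than $t$. So there is an $e$ with $0\le e\le m-t-1$ such that
$$D=\sum_{\ell=0}^t(-1)^\ell\binom t\ell\alpha_{e+1+\ell}\ne0.$$

Identify $C$ with $\mathbb Z_m$. For each $y\in\{0,1\}^t$, build a ranking $\sigma_y$ as follows. Start with a block containing only candidate 0. For $j=1,\dots,t$, add candidate $j$ at the top of the block if $y_j=1$, and at the bottom otherwise. Put the block in positions $e+1,\dots,e+t+1$, and fill the other positions in a fixed way. Let $|y|$ be the number of ones in $y$. Let $E$ and $O$ be the electorates formed by the $\sigma_y$ with $|y|$ even and odd, respectively. Each has $2^{t-1}$ voters.

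We first show that $E$ and $O$ agree on every $t$-partition query. The bit $y_j$ affects only the comparisons between $j$ and the candidates $0,\dots,j-1$. The $t+1$ candidates of the block do not fit in one part, so there is a least $j\in[t]$ outside the part containing 0. This $j$ shares a part with none of $0,\dots,j-1$. Flipping $y_j$ is therefore a bijection from $E$ to $O$ that preserves the ranking of every part.

Next we compare scores. Candidate 0 has position $e+1+|y|$ in $\sigma_y$, so its total in $E$ minus its total in $O$ is $D$. Flipping $y_1$ exchanges candidates 0 and 1 and moves no one else. Thus replacing $E$ by $O$ changes the total of candidate 0 by $-D$, changes that of candidate 1 by $D$, and leaves all other totals unchanged.

Let $E+c$ and $O+c$ denote these electorates with every candidate $a$ renamed $a+c$. Combine the $m$ electorates $E+c$ into one with $m2^{t-1}$ voters. By rotational symmetry, all candidates tie. For each $c$, form a profile by replacing the group $E+c$ with $O+c$. Its unique winner is $c+1$ if $D>0$, and $c$ if $D<0$. All $m$ profiles agree on every $t$-partition query.

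For part 2, take two $t$-indistinguishable profiles, each with fewer than $2^{t-1}$ distinct rankings, and fix a candidate $c$. Encode the set of candidates above $c$ as a point of $\{0,1\}^{C\setminus\{c\}}$. Let $F$ be the difference between the two distributions of this point. Its support has fewer than $2^t$ points. A query containing $c$ and $t-1$ other candidates reveals the joint distribution of those $t-1$ coordinates. So $F$ sums to zero on every subcube that fixes at most $t-1$ coordinates.

Suppose $F\ne0$, and start with its support. While more than one point remains, choose a coordinate on which the remaining points differ and keep the smaller side. After at most $t-1$ steps, exactly one point remains. The sum of $F$ on the resulting subcube is nonzero, a contradiction. Hence $F=0$, and $c$ has the same position distribution, and the same score, in both profiles. ∎

Part 1 must depend on $m$. Under veto with at most $m-2$ voters, at least two candidates receive no veto, so a blind guess succeeds with probability at least $2/m$.

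## 6 Discussion

For a nonconstant committee scoring rule, the order is exactly the query size the rule needs, and it can be found by solving a triangular linear system. The consequences differ sharply between familiar rules. A platform can determine a Borda-based Chamberlin–Courant committee of five proposals from the distributions of rankings of six, regardless of the total number of proposals. For Bloc, even rankings of all but one proposal give no worst-case advantage over guessing. These statements concern information, and we do not claim efficient optimization over committees.

Two quantitative questions remain. Theorem 2 decides computability for all the rules it covers, but it does not give the exact success probability for every multi-round committee rule. For single-winner rules whose first uncomputable round is paired, it places that probability between $1/m_i$ and $1/(m_i-1)$. Theorem 3 leaves a factor of $m$ between electorates for which queries reveal all scores and electorates for which they can be useless. It would be interesting to know how the success probability falls across this range.
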